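\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rls}[1]{\hat\theta^{\mathrm{RLS}}_{#1}}
\newcommand{\erls}[1]{\tilde\theta^{\mathrm{RLS}}_{#1}}
\newcommand{\bmin}{\underline{\beta}}
\newcommand{\bmax}{\bar{\beta}}
\newcommand{\SCR}{\bar{\Sigma}_{\mathrm{CR}}}

\title{A Short Proof of the Asymptotic Efficiency of the One-Bit RLS--SA Algorithm for ARX Systems with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, Ke, Shao and Zhao that their RLS--SA algorithm, which transmits one bit per sample, asymptotically attains the Cram\'er--Rao lower bound of the unquantized data, both in distribution and in covariance. The setting is theirs: an ARX system whose signals are stably generated, quasi-stationary and persistently exciting, with bounded moments of all orders, and step sizes of order $k^{-\alpha}$ with $1/2<\alpha<1$. The noise is Gaussian and independent of the past data; this independence is implicit in their work and cannot be dropped. The proof looks back to the last time a coordinate of the remote estimate moved in a given direction. This gives one inequality for the tracking error that holds on every sample path and at every time. It replaces the growth bound, the entrance-time estimate and the invariance induction of the original proof. The required properties of least squares are also proved, from textbook martingale results. All four theorems of the original paper are recovered, with a smaller constant in the tracking bound and the almost sure rate $O(\sqrt{\log\log k/k})$.
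\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

In networked identification, a sensor observes the inputs and outputs of a plant, while the parameter estimate is needed at the far end of a link that may carry only one bit per sample. The natural benchmark for the remote estimate is the Cram\'er--Rao lower bound (CRLB) of the unquantized data, called the original CRLB.

\citet{Liu2026} showed that this benchmark is asymptotically attainable for autoregressive systems with exogenous inputs (ARX systems), under Gaussian noise and the stability, moment and excitation conditions recalled in Section~\ref{sec:pre}. In their RLS--SA algorithm, the sensor runs recursive least squares (RLS), and the remote estimator follows the RLS estimate by a sign-driven stochastic approximation (SA). The mechanism is simple. At time $k$ the RLS estimate moves at a speed of about $1/k$, whereas the remote estimate takes steps of order $k^{-\alpha}$, with $1/2<\alpha<1$. The two should therefore stay about one step apart, which is negligible on the scale $k^{-1/2}$. The purpose of this paper is to give a proof that is nearly as direct as this description.

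\subsection{Related literature}

Efficient estimation from quantized outputs was studied by \citet{Wang2007} for fixed thresholds and by \citet{You2015} for adaptive ones. There the benchmark is the CRLB of the quantized observations.

For the RLS--SA algorithm, the only earlier proof known to us is that of \citet{Liu2026}, and it has two layers. The first is a tracking theorem, proved forward in time. It controls the RLS increments outside six families of exceptional events, bounds the growth of the tracking error, estimates the time needed to enter a shrinking band, and shows by induction that the error stays in the band. The second layer consists of results on RLS, quoted mainly from \citet{Liu2025}. These rest on a combinatorial count of mixed moments and, for asymptotic normality, on a truncation of the regressors.

The ingredients used here have a long history. The remote update is a form of delta modulation. For an adaptive delta modulator, \citet{Dokuchaev2014} obtained pathwise error bounds by induction over the times of sign change. Looking back to the start of the current run is the classical way to solve the queueing recursion of \citet{Lindley1952}; see also \citet{Loynes1962}. Moment bounds for sample covariances and least-squares estimates of time series are given by \citet{Bhansali1991}, \citet{Findley1993} and \citet{Chan2011}. Appendix~\ref{app:rls} keeps two ideas from \citet{Liu2025}: the expansion of the sample covariance over pairs of lags, and the use of $\|P_k\|\le\|P_0\|$ when that covariance is far from its mean. The exponential martingale argument there is the usual one for the upper half of the law of the iterated logarithm; compare \citet{Stout1970}.

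\subsection{Main contributions}

The algorithm and its efficiency theorem are due to \citet{Liu2026}. This paper contributes a simpler proof, under Assumptions~\ref{as:signals}--\ref{as:noise} below and for all their admissible step sizes and initial values.

i) The tracking analysis is reduced to the deterministic inequality \eqref{eq:path}. It covers all coordinates and all times at once, so the transient needs no separate treatment. The only random quantity in the bound is estimated by summing the RLS recursion.

ii) No result of \citet{Liu2026} or \citet{Liu2025} is invoked. The properties of RLS are derived from Burkholder's inequality, Ville's inequality and the martingale central limit theorem, with no counting or truncation.

iii) Two conclusions become slightly stronger. The tracking constant $\bmax+2\bmin/3$, where $\bmin$ and $\bmax$ bound the step-size coefficients, can be replaced by any number larger than $\bmax$. In the almost sure rate, $\log k$ becomes $\log\log k$.

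\subsection{Overview and notations}

Section~\ref{sec:pre} states the model and the assumptions, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} proves Theorems~\ref{th:track}--\ref{th:eff}, which are numbered like their counterparts in \citet{Liu2026}. Section~\ref{sec:con} concludes. Appendix~\ref{app:lem} lists the probabilistic tools, and Appendix~\ref{app:rls} treats RLS independently of Section~\ref{sec:main}.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm of a vector, $\epsilon_i$ for the $i$-th coordinate vector, and $x_+\triangleq\max\{x,0\}$. For a random vector or matrix, $\|X\|_{L^p}\triangleq(\E\|X\|^p)^{1/p}$. Following \citet{Gerencser1992}, for positive numbers $c_k$ we write
\[
X_k=O_M(c_k)\qquad\text{if}\qquad \sup_{k\ge1}\|X_k\|_{L^p}/c_k<\infty\quad\text{for every }1\le p<\infty .
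\]
By the inequalities of Minkowski and H\"older, $O_M$ bounds can be added and multiplied like ordinary $O$ bounds, without any independence.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem formulation}

In regression form, the ARX system is
\begin{equation}\label{eq:model}
y_k=\phi_k^T\theta+d_k,\qquad
\phi_k\triangleq[-y_{k-1},\dots,-y_{k-m},u_{k-1},\dots,u_{k-n}]^T,\qquad k\ge1 .
\end{equation}
Here $u_k$, $y_k$ and $d_k$ are the scalar input, output and noise, with $y_k=0$ for $k\le0$ and $u_k=0$ for $k<0$. The unknown parameter $\theta=[a_1,\dots,a_m,b_1,\dots,b_n]^T$ has dimension $N\triangleq m+n$. The quantizer sees the data $\F_k\triangleq\sigma(y_l,u_l:l\le k)$ and sends one bit at each time. From these bits the remote estimator forms $\hat\theta_k$, with error $\tilde\theta_k\triangleq\hat\theta_k-\theta$.

Under the assumptions below, the conditional Gaussian likelihood of the outputs has score $\delta_d^{-2}\sum_{l=1}^k\phi_ld_l$, where $\delta_d^2$ is the noise variance. The summands are uncorrelated. Inverting the covariance of the score, which is possible for all large $k$, gives the original CRLB and its normalized limit:
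\begin{equation}\label{eq:crlb}
\Sigma_{\mathrm{CR}}(k)=\delta_d^2\Big(\sum_{l=1}^k\E[\phi_l\phi_l^T]\Big)^{-1},
\qquad \SCR\triangleq\lim_{k\to\infty}k\,\Sigma_{\mathrm{CR}}(k).
\end{equation}

\begin{defn}
The estimate $\hat\theta_k$ is asymptotically efficient \emph{in the distribution sense} if $\sqrt k\,\tilde\theta_k\xrightarrow{d}\mathcal N(0,\SCR)$, and \emph{in the covariance sense} if $k\,\E[\tilde\theta_k\tilde\theta_k^T]\to\SCR$.
\end{defn}

\subsection{Assumptions}

The assumptions are those of \citet{Liu2026}, who follow \citet{Ljung1999}. One convention is made explicit and is discussed in Remark~\ref{rem:causal}.

\begin{assum}\label{as:signals}
The outputs $y_k$, $k\ge1$, and the inputs $u_k$, $k\ge0$, have the form
\[
y_k=\sum_{i\ge1}f^{(1)}_i(k)r_{k-i}+\sum_{i\ge0}f^{(2)}_i(k)e_{k-i},\qquad
u_k=\sum_{i\ge0}f^{(3)}_i(k)r_{k-i}+\sum_{i\ge0}f^{(4)}_i(k)e_{k-i},
\]
with deterministic coefficients. The sequence $\{r_k\}_{k\ge0}$ is deterministic and bounded. The variables $\{e_k\}_{k\ge0}$ are independent, with mean zero, variance $\delta_e^2>0$ and $\sup_k\E|e_k|^p<\infty$ for every $p\ge1$. Both sequences vanish at negative times. Moreover:

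i) \emph{Uniform stability.} $\sum_{i\ge1}\sup_{k,j}|f_i^{(j)}(k)|<\infty$.

ii) \emph{Joint quasi-stationarity.} The first and second moments of $y_k$ and $u_k$ are bounded. For each integer $\tau$, the Ces\`aro means of $\E[y_ky_{k-\tau}]$, $\E[u_ku_{k-\tau}]$ and $\E[y_ku_{k-\tau}]$ converge.

iii) \emph{Persistent excitation.} $R\triangleq\lim_{k\to\infty}k^{-1}\sum_{l=1}^k\E[\phi_l\phi_l^T]$ is positive definite.
\end{assum}

\begin{assum}\label{as:stable}
The zeros of $z^m+a_1z^{m-1}+\dots+a_m$ lie in the open unit disk.
\end{assum}

\begin{assum}\label{as:noise}
For each $k\ge1$, the noise $d_k$ has law $\mathcal N(0,\delta_d^2)$, $\delta_d^2>0$, and is independent of $\F_{k-1}$.
\end{assum}

By \eqref{eq:crlb} and Assumption~\ref{as:signals}, $\SCR=\delta_d^2R^{-1}$. Assumption~\ref{as:stable} is listed to match the original statement; the proofs use stability only through Assumption~\ref{as:signals}.

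\begin{rem}\label{rem:causal}
\citet{Liu2026} state that the $d_k$ are independent of one another, and leave their independence of the past data implicit. The latter belongs to the usual meaning of an ARX model, and it allows feedback. It underlies formula \eqref{eq:crlb}, and the proof of Theorem~3.2 in \citet{Liu2025} also treats the noise as independent of the regressors.

The condition cannot be dropped. Let $m=n=1$, let the $e_k$ be standard Gaussian, and put $u_k=e_k$ and $y_k=2e_{k-1}$. Assumption~\ref{as:signals} holds with $R=\mathrm{diag}(4,1)$. The same data satisfy \eqref{eq:model} with $\theta=[0,1]^T$, $d_k=e_{k-1}$, and also with $\theta=[0,3]^T$, $d_k=-e_{k-1}$. Both systems are stable and have independent standard Gaussian noise terms, yet no estimate can be consistent for both.
\end{rem}

\section{The RLS--SA algorithm}\label{sec:alg}

Fix arbitrary vectors $\hat\theta_0,\rls0\in\mathbb R^N$, a positive definite matrix $P_0$, an exponent $1/2<\alpha<1$, and coefficients $0<\bmin\le\beta_k\le\bmax<\infty$. In the algorithm of \citet{Liu2026}, the quantizer computes
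\begin{equation}\label{eq:rls}
\rls k=\rls{k-1}+\frac{P_{k-1}\phi_k\,(y_k-\phi_k^T\rls{k-1})}{1+\phi_k^TP_{k-1}\phi_k},\qquad
P_k=P_{k-1}-\frac{P_{k-1}\phi_k\phi_k^TP_{k-1}}{1+\phi_k^TP_{k-1}\phi_k}.
\end{equation}
The coordinates are visited cyclically through $x_k\triangleq\epsilon_{\mathrm{mod}(k,N)+1}$. The quantizer sends the bit $s_k$, and both sides update the remote estimate:
\begin{equation}\label{eq:sa}
s_k=\begin{cases}+1,&x_k^T\rls k>x_k^T\hat\theta_{k-1},\\-1,&\text{otherwise},\end{cases}
\qquad
\hat\theta_k=\hat\theta_{k-1}+\frac{\beta_k}{k^\alpha}\,s_kx_k .
\end{equation}

We use \eqref{eq:rls} in its standard summed form. The matrix inversion lemma gives $P_k^{-1}=P_{k-1}^{-1}+\phi_k\phi_k^T$ and $\rls k=\rls{k-1}+P_k\phi_k(y_k-\phi_k^T\rls{k-1})$. Hence, for any vector $\vartheta$,
\[
P_k^{-1}(\rls k-\vartheta)=P_{k-1}^{-1}(\rls{k-1}-\vartheta)+\phi_k(y_k-\phi_k^T\vartheta).
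\]
Sum this identity over the times $1,\dots,k$ with $\vartheta=\theta$, and over the times $t+1,\dots,k$ with $\vartheta=\rls t$. With $\erls k\triangleq\rls k-\theta$ and $M_k\triangleq\sum_{l=1}^k\phi_ld_l$, the results are
\begin{align}
\erls k&=P_k\big(P_0^{-1}\erls0+M_k\big),\label{eq:error}\\
\rls k-\rls t&=P_k\sum_{l=t+1}^k\phi_l\big(y_l-\phi_l^T\rls t\big),\qquad 0\le t<k.\label{eq:chord}
\end{align}

\section{Main results}\label{sec:main}

We first bound the distance between the two estimates. Each remaining theorem then follows in a few lines from the corresponding property of RLS.

\subsection{The distance between the remote and RLS estimates}

Let $\omega_k\triangleq x_k^T(\hat\theta_k-\rls{k+N})$ be the tracking variable of \citet{Liu2026}.

\begin{thm}\label{th:track}
Under Assumptions~\ref{as:signals}--\ref{as:noise}, for every $\gamma\in(\alpha,1)$,
\begin{equation}\label{eq:track}
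\|\hat\theta_k-\rls k\|_\infty\le\frac{\bmax}{k^\alpha}+O_M\Big(\frac1{k^{\gamma}}\Big).
\end{equation}
Moreover, $\Prob(|\omega_k|>\rho/k^\alpha)=O(1/k^p)$ for every positive integer $p$ and every $\rho>\bmax$, in particular for $\rho=\bmax+2\bmin/3$.
\end{thm}

\begin{proof}
Put $c_0\triangleq\max\{\bmax,\|\hat\theta_0-\rls0\|\}$ and
\[
L_k\triangleq\max_{0\le t<k}\frac{\|\rls k-\rls t\|}{k-t},\qquad
D_k\triangleq N\Big(L_k+\frac{c_0}{k}\Big).
\]
Thus $L_k$ bounds the average velocity of the RLS estimate over every interval that ends at $k$.

\medskip\noindent\textbf{Part 1: A pathwise bound.} We show that, on every sample path and for every $k\ge1$,
\begin{equation}\label{eq:path}
\|\hat\theta_k-\rls k\|_\infty\le\frac{\bmax}{k^\alpha}+D_k+k\Big(D_k-\frac{\bmin}{k^\alpha}\Big)_+ .
\end{equation}
Fix a coordinate, and let $z_l$ and $v_l$ be that coordinate of $\hat\theta_l$ and $\rls l$. Let $t$ be the last time in $\{1,\dots,k\}$ at which $z$ moved up, with $t=0$ if there is none. Then
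\begin{equation}\label{eq:start}
z_t-v_t\le\frac{\bmax}{k^\alpha}+c_0\,\frac{k-t}{k}.
\end{equation}
For $t=0$, this holds by the choice of $c_0$. For $t\ge1$, the upward move requires $z_{t-1}\le v_t$, so $z_t-v_t\le\bmax t^{-\alpha}$. Then \eqref{eq:start} follows from $t^{-\alpha}-k^{-\alpha}=t^{-\alpha}\big(1-(t/k)^\alpha\big)\le1-t/k$.

During the times $t+1,\dots,k$, the coordinate is updated at least $J\triangleq\lfloor(k-t)/N\rfloor$ times. Every update in this interval moves it down by at least $\bmin/k^\alpha$. Meanwhile $v_t-v_k\le(k-t)L_k$. Adding these bounds to \eqref{eq:start} and using $k-t\le N(J+1)$, we obtain
\[
z_k-v_k\le\frac{\bmax}{k^\alpha}+(k-t)\Big(L_k+\frac{c_0}{k}\Big)-J\frac{\bmin}{k^\alpha}
\le\frac{\bmax}{k^\alpha}+D_k+J\Big(D_k-\frac{\bmin}{k^\alpha}\Big).
\]
The same argument, started from the last downward move, gives this bound for $v_k-z_k$ with its own value of $J$. In both cases $0\le J\le k$, which proves \eqref{eq:path}.

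\medskip\noindent\textbf{Part 2: Moments of the bound.} By \eqref{eq:chord} and \eqref{eq:model},
\[
L_k\le\|P_k\|\,W_k,\qquad W_k\triangleq\max_{0\le t<l\le k}\big\|\phi_l(d_l-\phi_l^T\erls t)\big\| .
\]
The maximum has at most $k^2$ terms. By Lemmas~\ref{lem:gram} and \ref{lem:rls}(i) and H\"older's inequality, their $p$-th moments are bounded uniformly in $t$ and $l$. Hence $\|W_k\|_{L^p}=O(k^{2/p})$ for every $p$. Since $p$ can be taken arbitrarily large and $L^p$ norms increase with $p$, we get $W_k=O_M(k^{1-\gamma})$. Lemma~\ref{lem:gram} gives $P_k=O_M(1/k)$, so $L_k$ and $D_k$ are $O_M(k^{-\gamma})$.

For the last term of \eqref{eq:path}, choose an integer $\nu\ge1/(\gamma-\alpha)$. The term vanishes unless $k^\alpha D_k/\bmin>1$, and therefore
\[
k\Big(D_k-\frac{\bmin}{k^\alpha}\Big)_+\le kD_k\Big(\frac{k^\alpha D_k}{\bmin}\Big)^{\nu}
=O_M\big(k^{1-\gamma-\nu(\gamma-\alpha)}\big)=O_M(k^{-\gamma}).
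\]
This proves \eqref{eq:track}. Finally,
\[
|\omega_k|\le\|\hat\theta_k-\rls k\|_\infty+NL_{k+N}\le\bmax k^{-\alpha}+O_M(k^{-\gamma}),
\]
and Lemma~\ref{lem:markov}, with $\mu=\alpha$ and $\varepsilon=\rho-\bmax$, gives the tail bound.
\end{proof}

\begin{rem}
The transient needs no separate treatment because \eqref{eq:chord} contains only the final matrix $P_k$, however small $t$ is. Early RLS increments may be large, but the average velocity over an interval ending at $k$ always carries the factor $P_k$.
\end{rem}

Since $\alpha>1/2$, Theorem~\ref{th:track} and Lemma~\ref{lem:markov} give
\begin{equation}\label{eq:equiv}
\tilde\theta_k-\erls k=O_M(k^{-\alpha}),\qquad \sqrt k\,\big(\tilde\theta_k-\erls k\big)\to0\quad\text{a.s.}
\end{equation}

\subsection{Almost sure and $L^p$ convergence}

\begin{thm}\label{th:as}
Under Assumptions~\ref{as:signals}--\ref{as:noise}, $\|\tilde\theta_k\|=O(\sqrt{\log\log k/k})$ almost surely. In particular, $\|\tilde\theta_k\|=O(\sqrt{\log k/k})$ almost surely.
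\end{thm}

\begin{proof}
Combine the second relation in \eqref{eq:equiv} with Lemma~\ref{lem:rls}(iii).
\end{proof}

\begin{thm}\label{th:lp}
Under Assumptions~\ref{as:signals}--\ref{as:noise}, $\E\|\tilde\theta_k\|^p=O(k^{-p/2})$ for every positive integer $p$.
\end{thm}

\begin{proof}
By \eqref{eq:equiv} and Lemma~\ref{lem:rls}(i), $\tilde\theta_k=O_M(k^{-\alpha})+O_M(k^{-1/2})=O_M(k^{-1/2})$.
\end{proof}

\subsection{Asymptotic efficiency}

We can now prove the main theorem of \citet{Liu2026}.

\begin{thm}\label{th:eff}
Under Assumptions~\ref{as:signals}--\ref{as:noise}, the remote estimate defined by \eqref{eq:rls}--\eqref{eq:sa} is asymptotically efficient in both senses. That is, with $\SCR=\delta_d^2R^{-1}$,
\[
\text{\rm i)}\quad\sqrt k\,\tilde\theta_k\xrightarrow{d}\mathcal N(0,\SCR),
\qquad\qquad
\text{\rm ii)}\quad\lim_{k\to\infty}k\,\E[\tilde\theta_k\tilde\theta_k^T]=\SCR .
\]
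\end{thm}

\begin{proof}
Statement i) follows from \eqref{eq:equiv}, Lemma~\ref{lem:rls}(ii) and Slutsky's theorem. Consequently each entry of $k\tilde\theta_k\tilde\theta_k^T$ converges in distribution to the corresponding entry of $GG^T$, where $G\sim\mathcal N(0,\SCR)$. By Theorem~\ref{th:lp} with $p=4$, these entries are bounded in $L^2$, and hence uniformly integrable. Their expectations therefore converge to those of $GG^T$, which is ii).
\end{proof}

\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{as:signals}--\ref{as:noise}, the efficiency of the RLS--SA algorithm follows from one pathwise inequality and the summed RLS recursion. The inequality \eqref{eq:path} uses nothing about least squares or the noise, and it holds for any target sequence. It may therefore be useful for two extensions proposed by \citet{Liu2026}, namely ARMAX models and instrumental variable estimates. There the tracking question reduces to a moment bound on $L_k$. Their third question, on imperfect channels, needs a further idea, since the argument requires every bit to arrive correctly.

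\appendix

\section{Lemmas}\label{app:lem}

\begin{lem}\label{lem:markov}
Let $X_k=O_M(k^{-\gamma})$, $\mu<\gamma$ and $\varepsilon>0$. Then $\Prob(\|X_k\|>\varepsilon k^{-\mu})=O(k^{-p})$ for every $p\ge1$, and $k^\mu X_k\to0$ almost surely.
\end{lem}

\begin{proof}
Markov's inequality bounds the probability by $O(k^{-\nu(\gamma-\mu)})$ for every $\nu\ge1$. Take $\nu$ large, and apply the Borel--Cantelli lemma for the second claim.
\end{proof}

The following facts are classical; see \citet[Theorem~2.10, Corollary~3.1 and Theorem~2.1]{Hall1980}.

\begin{lem}\label{lem:mart}
Let $\{X_l\}_{l\ge1}$ be real martingale differences for a filtration $\{\mathcal G_l\}_{l\ge0}$.

{\rm(i) (Burkholder's inequality.)} For $p\ge2$, there is a constant $C_p$, depending only on $p$, such that $\|\sum_{l=1}^kX_l\|_{L^p}\le C_p\sqrt k\,\max_{l\le k}\|X_l\|_{L^p}$.

{\rm(ii) (Central limit theorem.)} If $\sup_l\E X_l^4<\infty$ and $k^{-1}\sum_{l=1}^k\E[X_l^2\mid\mathcal G_{l-1}]$ converges in probability to a constant $\sigma^2$, then $k^{-1/2}\sum_{l=1}^kX_l\xrightarrow{d}\mathcal N(0,\sigma^2)$.

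{\rm(iii) (Ville's inequality.)} A nonnegative martingale $\{Z_k\}$ with mean one satisfies $\Prob(\sup_kZ_k>c)\le1/c$ for all $c>0$.
\end{lem}

The form (i) follows from the usual square-function form by Minkowski's inequality in $L^{p/2}$. It extends entrywise to vectors and matrices of fixed size. In (ii), the fourth moment bound implies the conditional Lindeberg condition.

\section{Properties of the RLS estimate}\label{app:rls}

\begin{lem}\label{lem:gram}
Under Assumption~\ref{as:signals}, $\phi_k=O_M(1)$, $P_k=O_M(1/k)$, and $P_k^{-1}/k\to R$ almost surely.
\end{lem}

\begin{proof}
Put $\xi_{l,0}\triangleq1$ and $\xi_{l,i}\triangleq e_{l-i}$ for $i\ge1$. By Assumption~\ref{as:signals}, there are deterministic vectors $g_{l,i}$ such that
\[
\phi_l=\sum_{i\ge0}g_{l,i}\,\xi_{l,i},\qquad \sum_{i\ge0}g_i<\infty,\quad\text{where }g_i\triangleq\sup_l\|g_{l,i}\| .
\]
Indeed, $g_{l,0}=\E\phi_l$ is bounded. For $i\ge1$, the nonzero entries of $g_{l,i}$ are, up to sign, coefficients of $f^{(2)}$ or $f^{(4)}$ with lags between $i-N$ and $i-1$. Uniform stability covers the positive lags. The coefficients of lag zero are bounded because $\delta_e^2f_0^{(2)}(k)^2\le\E y_k^2$ and $\delta_e^2f_0^{(4)}(k)^2\le\E u_k^2$. Minkowski's inequality now gives $\phi_l=O_M(1)$.

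Since $P_k^{-1}=P_0^{-1}+\sum_{l=1}^k\phi_l\phi_l^T$, we have, with absolute convergence in every $L^p$,
\[
S_k\triangleq P_k^{-1}-\E[P_k^{-1}]=\sum_{i,j\ge0}\ \sum_{l=1}^kg_{l,i}g_{l,j}^T\big(\xi_{l,i}\xi_{l,j}-\E[\xi_{l,i}\xi_{l,j}]\big).
\]
The term $i=j=0$ vanishes. For any other pair, let $h$ be the smallest positive number among $i$ and $j$. The centered product is $e_{l-h}$, or $e_{l-h}^2-\E e_{l-h}^2$, or $e_{l-h}$ times an earlier $e_s$. In each case it is a martingale difference in $l$ for the filtration $\sigma(e_s:s\le l-h)$, and its $L^p$ norm is bounded uniformly in $l$, $i$ and $j$. By Lemma~\ref{lem:mart}(i), the inner sum has $L^p$ norm at most $Cg_ig_j\sqrt k$, with $C$ independent of $i$, $j$ and $k$. Summing over $i$ and $j$ gives $S_k=O_M(\sqrt k)$. Since $\E[P_k^{-1}]/k\to R$, Lemma~\ref{lem:markov} yields $P_k^{-1}/k\to R$ almost surely.

The matrices $\E[P_k^{-1}]/k$ and their limit are positive definite. Hence there is $c>0$ with $\E[P_k^{-1}]\ge2ckI_N$ for all $k\ge1$. If $\|S_k\|\le ck$, then $\|P_k\|\le1/(ck)$. Otherwise we use $\|P_k\|\le\|P_0\|$. In both cases,
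\[
\|P_k\|\le\frac1{ck}+\|P_0\|\frac{\|S_k\|^2}{(ck)^2}=O_M\Big(\frac1k\Big).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:rls}
Under Assumptions~\ref{as:signals} and \ref{as:noise}:

{\rm(i)} $\erls k=O_M(k^{-1/2})$;

{\rm(ii)} $\sqrt k\,\erls k\xrightarrow{d}\mathcal N(0,\delta_d^2R^{-1})$;

{\rm(iii)} $\|\erls k\|=O(\sqrt{\log\log k/k})$ almost surely.
\end{lem}

\begin{proof}
The vector $\phi_l$ is $\F_{l-1}$-measurable, and $d_l=y_l-\phi_l^T\theta$ is $\F_l$-measurable. By Assumption~\ref{as:noise} and Lemma~\ref{lem:gram}, $M_k$ is thus a martingale with increments $\phi_ld_l=O_M(1)$. For a fixed $w\in\mathbb R^N$, the conditional variances of the increments of $w^TM_k$ add up to
\[
V_k\triangleq\delta_d^2\sum_{l=1}^k(w^T\phi_l)^2=\delta_d^2\,w^T(P_k^{-1}-P_0^{-1})w .
\]
By Lemma~\ref{lem:gram}, $V_k/k\to\delta_d^2w^TRw$ and $kP_k\to R^{-1}$ almost surely.

(i) Lemma~\ref{lem:mart}(i) gives $M_k=O_M(\sqrt k)$. Insert this and $P_k=O_M(1/k)$ into \eqref{eq:error}.

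(ii) Lemma~\ref{lem:mart}(ii) and the Cram\'er--Wold device give $M_k/\sqrt k\xrightarrow{d}\mathcal N(0,\delta_d^2R)$. The claim follows from \eqref{eq:error}, the limit $kP_k\to R^{-1}$ and Slutsky's theorem.

(iii) By Assumption~\ref{as:noise}, $\exp(\lambda w^TM_k-\lambda^2V_k/2)$ is a martingale with mean one for each real $\lambda$. For $j\ge2$, apply Lemma~\ref{lem:mart}(iii) with $\lambda=\lambda_j\triangleq\sqrt{2^{-j}\log j}$ and $c=j^2$. By the Borel--Cantelli lemma, almost surely, for all large $j$ and all $k$,
\[
w^TM_k\le\frac{2\log j}{\lambda_j}+\frac{\lambda_jV_k}{2}.
\]
For $j=\lceil\log_2k\rceil$, the right side is $O(\sqrt{k\log\log k})$. Taking $w=\pm\epsilon_1,\dots,\pm\epsilon_N$ gives the same bound for $\|M_k\|$. The claim follows from \eqref{eq:error} and $kP_k\to R^{-1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhansali and Papangelou(1991)]{Bhansali1991}
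Bhansali, R.~J., and Papangelou, F. (1991). Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order. \emph{Annals of Statistics}, 19(3), 1155--1162.

\bibitem[Chan and Ing(2011)]{Chan2011}
Chan, N.~H., and Ing, C.-K. (2011). Uniform moment bounds of Fisher's information with applications to time series. \emph{Annals of Statistics}, 39(3), 1526--1550.

\bibitem[Dokuchaev(2014)]{Dokuchaev2014}
Dokuchaev, N. (2014). Transmission of a continuous signal via one-bit capacity channel. \emph{IEEE Signal Processing Letters}; arXiv:1312.3507.

\bibitem[Findley and Wei(1993)]{Findley1993}
Findley, D.~F., and Wei, C.-Z. (1993). Moment bounds for deriving time series CLT's and model selection procedures. \emph{Statistica Sinica}, 3, 453--480.

\bibitem[Gerencs\'er(1992)]{Gerencser1992}
Gerencs\'er, L. (1992). Rate of convergence of recursive estimators. \emph{SIAM Journal on Control and Optimization}, 30(5), 1200--1227.

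\bibitem[Hall and Heyde(1980)]{Hall1980}
Hall, P., and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Lindley(1952)]{Lindley1952}
Lindley, D.~V. (1952). The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 48(2), 277--289.

\bibitem[Liu et~al.(2025)]{Liu2025}
Liu, X., Ke, J., and Zhao, Y. (2025). Asymptotic efficiency analysis of the recursive least-squares algorithm for ARX systems without projection. arXiv:2505.19124.

\bibitem[Liu et~al.(2026)]{Liu2026}
Liu, X., Ke, J., Shao, M., and Zhao, Y. (2026). Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964.

\bibitem[Ljung(1999)]{Ljung1999}
Ljung, L. (1999). \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall.

\bibitem[Loynes(1962)]{Loynes1962}
Loynes, R.~M. (1962). The stability of a queue with non-independent inter-arrival and service times. \emph{Proceedings of the Cambridge Philosophical Society}, 58(3), 497--520.

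\bibitem[Stout(1970)]{Stout1970}
Stout, W.~F. (1970). A martingale analogue of Kolmogorov's law of the iterated logarithm. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 15, 279--290.

\bibitem[Wang and Yin(2007)]{Wang2007}
Wang, L.~Y., and Yin, G.~G. (2007). Asymptotically efficient parameter estimation using quantized output observations. \emph{Automatica}, 43(7), 1178--1191.

\bibitem[You(2015)]{You2015}
You, K. (2015). Recursive algorithms for parameter estimation with adaptive quantizer. \emph{Automatica}, 52, 192--201.

\end{thebibliography}

\end{document}
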